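# Lower Bounds for Gossip Ranking from Local Comparisons: GoRank Is Optimal up to a Constant on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip algorithms for trimmed means and rank tests ask each node to estimate the rank of its observation. Asynchronous GoRank does so by averaging comparisons with observations that circulate through random swaps. These comparisons are dependent, and a node also knows when and from which neighbor each observation arrived. We determine how much any estimator can gain from this information. On every connected graph, for every edge-sampling distribution and beyond the relaxation time, rounded GoRank matches the network mean squared error of the best such estimator after running longer by a universal factor. At an individual node, the possible speed-up is at most of the order of an explicit centrality index, and windmill graphs attain this order. We also show that GoTrim converges exponentially, with an exponent that no use of these comparisons can improve by more than a constant at a fixed trimming level. The main tool is a lower bound on how long one must watch a site of an exclusion process to count its particles.

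## I. Introduction

Robust statistics protect a decentralized network against corrupted measurements, and many of them are functions of the ranks of the data. Van Elst, Colin and Clémençon [1], [2] compute such statistics by gossip. In their ranking routine, GoRank, copies of the observations move by random swaps, and each node records how often the copy it holds is smaller than its own observation. They prove an $\mathcal O(1/\sqrt t)$ error bound for GoRank and, in the synchronous setting, polynomial rates for the Wilcoxon statistic and for the trimmed-mean algorithm GoTrim.

A running average discards much of what a node sees. The node could discount copies that have probably just bounced back, treat its neighbors differently, or compute the exact posterior distribution of its rank. Since swaps conserve the data, such bookkeeping can be very effective: the center of a star can simply take an inventory of its leaves. We ask how far these ideas can improve the guarantees of [1].

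The elementary lower bound says that a node cannot be sure of its rank before the relevant observations have reached it. This argument stops at the hitting time of the node. We prove a bound that lasts about $n$ times longer, well after the node has met the observations.

The swapping scheme goes back to gossip estimation of $U$-statistics [3], [4]. The recent analysis in [5] gives variance bounds for one such estimator and a lower bound for pairwise optimization. Other ranking protocols change what is communicated [6], [7], and our lower bound does not apply to them. The closest inference problem comes from physics. Barratt et al. [8] identify the optimal classifier for the particle number of a one-dimensional exclusion process measured throughout space, and study it numerically. Iadecola [9] studies the memory of the record at one monitored site. We know of no earlier lower bound for all estimators in our setting that goes beyond the hitting time.

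We obtain the following results.

- We bound the information that a node's entire comparison history carries about its rank, on any graph and for any edge probabilities.
- We deduce that rounded GoRank is optimal for the network mean squared error among all estimators using these histories, up to a universal factor in time. This covers both the polynomial and the exponential phase of convergence.
- We bound the speed-up at a given node by a centrality index $q_k$. We construct graphs on which a speed-up of order $q_k$ is achieved, for $q_k$ ranging from a constant to order $n$.
- We prove exponential convergence for all rank-based statistics computed from rounded ranks in the asynchronous setting, with a matching lower bound on the exponent for trimmed means.

Several tools are borrowed. Bounding a likelihood ratio through two copies of a hidden path is standard in path detection [10] and for directed polymers [11]. Our use of effective resistance is in the spirit of the moving particle lemma [12]. We also use Liggett's comparison inequality [13] and a hitting-time estimate of Aldous and Brown [14]. The upper bound follows the classical Feynman–Kac method for occupation times [15], [16]. The main new step is Lemma 4.

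Section II defines the model, and Section III proves the information bound. Section IV compares it with GoRank and gives the extremal example. Section V treats rank-based statistics. Deferred proofs follow the conclusion.

## II. Preliminaries

We first fix the graph quantities, the communication model and the class of estimators.

*a) Notation.* Let $\mathcal G=(V,E)$ be a connected graph with $V=[n]$ and $n\ge 8$. The edges carry probabilities $p_e>0$ that sum to one. Set $p_{ij}=0$ for non-edges and $p_k=\sum_j p_{kj}$. The weighted Laplacian $\mathbf L$ is given by
$$\mathcal E(\mathbf h):=\mathbf h^\top\mathbf L\mathbf h=\sum_{\{i,j\}\in E}p_{ij}(h_i-h_j)^2 .$$
Its spectral gap is $c$ and its pseudoinverse is $\mathbf L^+$. The effective resistance is $\Omega_{ij}=(\mathbf e_i-\mathbf e_j)^\top\mathbf L^+(\mathbf e_i-\mathbf e_j)$. Define
$$\tau_k=n\,\mathbf L^+_{kk},\qquad \bar\tau=\frac1n\sum_k\tau_k=\operatorname{tr}\mathbf L^+,\qquad \tau_{\max}=\max_k\tau_k,\qquad q_k=1+\frac{\bar\tau}{\tau_k}.$$
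Here $\tau_k$ is the mean time for a uniformly placed observation to reach $k$. The index $q_k$ is large only if $k$ is much easier to reach than an average node. For uniform sampling on a vertex-transitive graph, $q_k=2$.

The Hellinger affinity of two laws is $\operatorname{Aff}(P,P')=\int\sqrt{dP\,dP'}$. Recall from [17, Ch. 2] that $\sqrt{1-\operatorname{Aff}}$ is a metric and that
$$\int\min(dP,dP')\ge\tfrac12\operatorname{Aff}(P,P')^2. \tag{1}$$

*b) Setup.* A fixed set of $n$ distinct values is assigned to the nodes uniformly at random, as in the experiments of [1]. Node $k$ receives $X_k$, whose rank is $r_k$. Lower bounds for this assignment also hold for the worst assignment.

Each edge $e$ is activated by an independent Poisson clock of rate $p_e$. This is the asynchronous model of [1], [18], scaled so that $t$ is the expected number of iterations by time $t$. Uniform neighbor selection corresponds to $p_{ij}=(1/d_i+1/d_j)/n$, where $d_i$ is the degree of $i$.

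Node $i$ holds an auxiliary observation $Y_i$, initially $X_i$. The endpoints of an activated edge swap their auxiliary observations. We call these moving copies *tokens*. Each token performs a random walk with generator $-\mathbf L$. If $k$ has been activated $C_k(t)$ times, Asynchronous GoRank outputs
$$R_k(t)=1+\frac{n}{C_k(t)}\sum_{\text{activations }s\le t\text{ of }k}\mathbb I_{\{X_k>Y_k(s-)\}},$$
with $R_k(t)=1$ if $C_k(t)=0$. We write $\tilde R_k(t)$ for a nearest integer.

*c) Rank Estimation from Local Comparisons.* The *view* of node $k$ at time $t$ consists of the times of its activations, its partner in each, and the path $(\mathbb I_{\{X_k>Y_k(s)\}})_{s\le t}$. A *decoder* is any possibly randomized function of the view. It may depend on the graph and the edge probabilities, and its memory and computation are unlimited. Set
$$\operatorname{MSE}_k(t)=\mathbb E(\tilde R_k(t)-r_k)^2,\qquad \operatorname{MSE}^\star_k(t)=\inf_{\text{decoders }\hat R}\mathbb E(\hat R-r_k)^2 .$$
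The averages of these quantities over $k$ are denoted $\operatorname{MSE}(t)$ and $\operatorname{MSE}^\star(t)$.

## III. Limits of Ranking from Local Comparisons

Fix a node $k$ and a time $t$, and let $P_r$ be the law of the view given $r_k=r$. We show that separating two consecutive central ranks takes time at least of order $n\tau_k/q_k$.

**Theorem 1 (Indistinguishability of Consecutive Ranks).** *Let $2\le r\le n-2$ and $w=\min(r,n-r)$. For all $t\ge 1/c$,*
$$\operatorname{Aff}(P_r,P_{r+1})\ge\exp\Big(-\frac{600\,q_k\,t}{w\,\tau_k}\Big).$$

The positions of the tokens smaller than $X_k$ form a symmetric exclusion process with $r_k-1$ particles. The theorem therefore limits how quickly these particles can be counted from one site. We prove it here from four lemmas, whose proofs are in the appendix.

Number the tokens that start outside $k$ by $1,\dots,n-1$, in increasing order of value. We use the same token trajectories under both hypotheses. Only token $r$, the *pivot*, changes its comparison outcome, so the two views coincide whenever the pivot avoids $k$. For large $t$ this event is exponentially rare. The idea is that conditioning on it barely changes the view, because the pivot is one of $w$ tokens that the node cannot tell apart.

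Let
$$A^-=\{r,\dots,r+w-1\},\qquad A^+=\{r-w+1,\dots,r\}.$$
The tokens of $A^-$ all give outcome $0$ under $P_r$. Those of $A^+$ all give outcome $1$ under $P_{r+1}$. Let $A$ be either set, let $S_s$ be the set of positions of its tokens at time $s$, and let $a_s$ be the position of the pivot. An edge is *inner* if both its endpoints lie in $S_s\setminus\{k\}$.

Generate the swaps from two independent families of clocks. An edge obeys the second family while it is inner and the first family otherwise. This does not change the law of the process. Let $\mathcal F$ be generated by the first family and the initial positions of the tokens outside $A$. Then $\mathcal F$ determines $(S_s)$, the paths of all tokens outside $A$, and the activations of $k$. It therefore determines the view under the corresponding hypothesis.

A *weight* is a bounded function $\Lambda\ge0$ of $(a_s)_{s\le t}$ that has positive mean and vanishes if the pivot visits $k$. Put $\Gamma=\mathbb E[\Lambda\mid\mathcal F]$. By symmetry, the law of $\Gamma$ is the same for $A^-$ and $A^+$.

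**Lemma 1.** *For every weight, $\operatorname{Aff}(P_r,P_{r+1})\ge(\mathbb E\Gamma)^2/\mathbb E\Gamma^2$.*

**Lemma 2.** *Suppose $1/c\le t\le\tau_k/4$, and let $\Lambda$ be the indicator that the pivot avoids $k$. Then $\mathbb E\Gamma^2/(\mathbb E\Gamma)^2\le1+4t/(w\tau_k)$.*

These lemmas prove the theorem for $t\le\tau_k/4$. Longer times call for a weight adapted to the graph. For $x\ne k$, set
$$\rho_x=\Omega_{xk}+\frac{q_k\tau_k}{n},\qquad \mu=\min_{\mathbf h\ne0,\ h_k=0}\frac{\mathcal E(\mathbf h)}{\sum_{y\neq k}h_y^2/\rho_y},\qquad U_x=\frac{\mu}{\rho_x}.$$
Choose a minimizer $\boldsymbol\phi\ge0$ with $\|\boldsymbol\phi\|=1$. It satisfies $(\mathbf L\boldsymbol\phi)_x=U_x\phi_x$ for $x\ne k$.

**Lemma 3.** *We have $\mu\le 2q_k/n$, $\max_xU_x\le2/\tau_k$ and $\max_x\phi_x^2\le8q_k/n$.*

On paths that avoid $k$, take
$$\Lambda=\phi_{a_0}\,\phi_{a_t}\exp\Big(\int_0^tU_{a_s}\,ds\Big).$$
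To compute $\Gamma^2$, run two copies $a_s,a'_s$ of the pivot that are independent given $\mathcal F$. The triple $(S,a,a')$, with $|S|=w$ and $a,a'\in S\setminus\{k\}$, is a Markov chain. If $\sigma_e$ denotes the transposition along $e$, its transitions are as follows.

- For an inner edge $e$, it jumps to each of $(S,\sigma_ea,a')$ and $(S,a,\sigma_ea')$ at rate $p_e$.
- For any other edge $e$, it jumps to $(\sigma_eS,\sigma_ea,\sigma_ea')$ at rate $p_e$.

The chain is killed when either copy reaches $k$. Its generator $-\mathbf H$ is a symmetric matrix. Let $\mathbf U$ be multiplication by $U_a+U_{a'}$.

**Lemma 4.** *If $\psi(S,a,a')=\psi(S,a',a)$, then, with respect to counting measure,*
$$\langle\psi,(\mathbf U-\mathbf H)\psi\rangle\le\frac{256\,q_k}{w\tau_k}\,\|\psi\|^2 .$$

To conclude, regard $\Gamma$ as a function of $S_0$ and the first family of clocks. Let $\bar{\mathbb E}$ denote expectation when $S_0$ is uniform among all $w$-subsets of $V$. The true law is obtained by conditioning on $k\notin S_0$, an event of probability at least $1/2$. The Feynman–Kac formula and the equation for $\boldsymbol\phi$ give $\bar{\mathbb E}\Gamma=1/n$ and $\mathbb E\Gamma=1/(n-1)$.

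Let $\psi_0(S,a,a')=\phi_a\phi_{a'}$. The same formula for the two copies gives
$$\bar{\mathbb E}\Gamma^2=\frac{\langle\psi_0,e^{t(\mathbf U-\mathbf H)}\psi_0\rangle}{w^2\binom nw}.$$
Separating the states with $a\ne a'$ from those with $a=a'$, and using Lemma 3,
$$\frac{\|\psi_0\|^2}{w^2\binom nw}\le\frac{w-1}{wn(n-1)}+\frac{\max_x\phi_x^2}{wn}\le\frac1{n^2}\Big(1+\frac{8q_k}{w}\Big).$$
The symmetric functions form an invariant subspace of $\mathbf U-\mathbf H$. Lemma 4 therefore yields
$$B:=n^2\,\bar{\mathbb E}\Gamma^2\le\exp\Big(\frac{8q_k}{w}+\frac{256\,q_kt}{w\tau_k}\Big).$$
Under the true law, $\operatorname{Var}\Gamma\le2\,\bar{\mathbb E}(\Gamma-1/n)^2=2(B-1)/n^2$. Hence $\mathbb E\Gamma^2/(\mathbb E\Gamma)^2\le2B-1\le B^2$. For $t\ge\tau_k/4$ this is at most $\exp(576\,q_kt/(w\tau_k))$, and Lemma 1 proves Theorem 1. ∎

**Remark 1.** The proof works for every $w$ with $2\le w\le\min(r,n-r)$. It still works if the node can identify every token outside $A^-\cup A^+$, since $\mathcal F$ contains this information. The two hypotheses can also be realized by datasets with the same value of $X_k$. Knowledge of that value therefore does not help in the worst case.

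## IV. Optimality of Asynchronous GoRank

To compare GoRank with Theorem 1, we need an upper bound in terms of the same hitting time.

**Theorem 2 (Concentration of Asynchronous GoRank).** *For all $k$, $t>0$ and $0<x\le n$,*
$$\mathbb P\big(C_k(t)=0\ \text{ or }\ |R_k(t)-r_k|\ge x\big)\le5\exp\Big(-\frac{x^2t}{80\,n\tau_k}\Big).$$

The proof is in the appendix. Define $\Psi(x)=xe^{-1/x}$ for $x>0$. This function is increasing and convex, and $\Psi(x/2)\le\Psi(x)/2$. It describes both phases of convergence.

**Theorem 3 (Optimality on Every Graph).** *There are universal constants $\kappa,K>0$ such that, for every graph, all edge probabilities, every node $k$ and all $t\ge1/c$,*
$$\Psi\Big(\frac{\kappa\,n\tau_k}{q_k\,t}\Big)\le\operatorname{MSE}_k^\star(t)\le\operatorname{MSE}_k(t)\le\Psi\Big(\frac{3200\,n\tau_k}{t}\Big). \tag{2}$$
*Moreover,*
$$\operatorname{MSE}_k(Kq_kt)\le\operatorname{MSE}^\star_k(t)\qquad\text{and}\qquad\operatorname{MSE}(Kt)\le\operatorname{MSE}^\star(t). \tag{3}$$
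*For $1/c\le t\le n\bar\tau$, both $\operatorname{MSE}(t)$ and $\operatorname{MSE}^\star(t)$ are of order $n\bar\tau/t$.*

*Proof.* Let $\xi=|R_k(t)-r_k|\le n$ and $z=320\,n\tau_k/t$. Rounding gives $|\tilde R_k(t)-r_k|\le2\xi\,\mathbb I_{\{\xi\ge1/2\}}$. Integrating the tail in Theorem 2,
$$\operatorname{MSE}_k(t)\le5(1+z)e^{-1/z}\le10z\,e^{-1/(2z)}\le\Psi(10z).$$

For the lower bound, put
$$\gamma=\frac{2400\,q_kt}{n\tau_k},\qquad\Delta=\max\big(1,\lfloor(2\gamma)^{-1/2}\rfloor\big).$$
Since $t\ge1/c\ge\tau_k/n$, we have $\Delta\le n/4$. Theorem 1 gives $\operatorname{Aff}(P_r,P_{r+1})\ge e^{-\gamma}$ for $n/4\le r\le3n/4$. Let $\varepsilon_r$ be the mean squared error of a decoder given $r_k=r$. For $n/4\le r\le n/2$, inequality (1) gives the first step of
$$\varepsilon_r+\varepsilon_{r+\Delta}\ge\frac{\Delta^2}{4}\operatorname{Aff}(P_r,P_{r+\Delta})^2\ge\frac{e^{-2\gamma}}{128\gamma}.$$
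The second step is immediate if $\gamma>1/2$, as then $\Delta=1$. If $\gamma\le1/2$, then $\Delta^2\ge1/(8\gamma)$, and the triangle inequality gives $1-\operatorname{Aff}(P_r,P_{r+\Delta})\le\Delta^2\gamma\le1/2$.

There are at least $n/8$ such values of $r$, and each $\varepsilon_r$ is counted at most twice. Thus
$$\frac1n\sum_r\varepsilon_r\ge\frac{e^{-2\gamma}}{2048\gamma}\ge\Psi\Big(\frac1{2048\gamma}\Big).$$
This proves (2) with $\kappa=2\cdot10^{-7}$.

It remains to remove $q_k$ from the network average. Let $y=\kappa n/t$ and $J=\frac1n\sum_k\Psi(y\tau_k/q_k)$, so that $J\le\operatorname{MSE}^\star(t)$. Convexity of $x\mapsto x^2/(x+\bar\tau)$ gives $\frac1n\sum_k\tau_k/q_k\ge\bar\tau/2$. Convexity of $\Psi$ then gives $J\ge\Psi(y\bar\tau/2)$. Together with $\Psi(x)\le x$, this proves the last claim of the theorem.

Every node satisfies $q_k\le2$ or $\tau_k\le\bar\tau$. Hence $\Psi(y\tau_k/2)\le\Psi(y\tau_k/q_k)+\Psi(y\bar\tau/2)$, and
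$$\frac1n\sum_k\Psi(y\tau_k/4)\le\frac1{2n}\sum_k\Psi(y\tau_k/2)\le J .$$
Both parts of (3) follow with $K=12800/\kappa$. ∎

**Remark 2.** The optimal root mean squared error in the polynomial phase has order $\sqrt{n\bar\tau/t}\le n/\sqrt{ct}$. For central ranks, the bound stated in [1, Theorem 1] is $n^{3/2}/\sqrt{ct}$. Reaching a constant error takes time of order $n\bar\tau$. This is $n^3$ on the complete graph, $n^3\log n$ on the square torus and $n^4$ on the cycle. Up to constants, the best fixed edge probabilities for this phase minimize $\operatorname{tr}\mathbf L^+$, a convex problem studied in [19]. Our constants are large and have not been optimized, so useful constant-factor gains remain possible.

The factor $q_k$ in the first part of (3) is necessary. The *windmill* consists of $b\ge2$ disjoint cliques of size $\ell\ge2$, called blades, and a hub joined to all their vertices. Thus $n=b\ell+1$.

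**Theorem 4 (Faster Decoding at a Hub).** *Let $k$ be the hub of a windmill with uniform neighbor selection. Then $b\le q_k\le3b$. There is a decoder $\hat R_k(t)\in[n]$ such that, for all $t$,*
$$\mathbb P(\hat R_k(t)\ne r_k)\le2b\exp\Big(-\frac{b\,t}{4n\tau_k}\Big),$$
*whereas*
$$\liminf_{t\to\infty}\frac1t\log\mathbb P(\tilde R_k(t)\ne r_k)\ge-\frac{98}{n\tau_k}.$$
*Consequently, $\operatorname{MSE}_k(q_kt/1200)>\operatorname{MSE}_k^\star(t)$ for all sufficiently large $t$.*

The hub sees every token that enters or leaves a blade. It can therefore estimate the initial content of each blade separately, and round these estimates before adding them. The appendix gives the details.

## V. Optimal Exponent for Trimmed Means

We now turn to the estimation of $T_n=\sum_kf(r_k)g(X_k)$ by [1, Algorithm 2], run with rounded ranks. Node $k$ keeps a weight $W_k$ and an estimate $Z_k$, both initially zero. When activated, it replaces $W_k$ by $nf(\tilde R_k)$ and adds the change in $W_kg(X_k)$ to $Z_k$. It then averages $Z_k$ with its partner's estimate. At all times,
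$$\sum_kZ_k=\sum_kW_k\,g(X_k). \tag{4}$$

GoTrim is the case $g=\mathrm{id}$ and $f(r)=\mathbb I_{\{m<r\le n-m\}}/(n-2m)$, where $m=\lfloor\alpha n\rfloor$ and $\alpha<1/2$. Its target is the trimmed mean $\bar x_\alpha$. Adaptive GoTrim outputs $Z_k/\max(1,M_k)$, where $M_k$ is the estimate obtained with $g=1$.

**Theorem 5 (Convergence Exponent).**

*(a) For all $f$ and $g$,*
$$\limsup_{t\to\infty}\frac1t\log\mathbb E\|\mathbf Z(t)-T_n\mathbf 1_n\|\le-\frac1{1280\,n\tau_{\max}} .$$
*The same bound holds for Adaptive GoTrim.*

*(b) Suppose that $m\ge2$ and that distinct subsets of the data have distinct sums. Run GoTrim with arbitrary decoders in place of GoRank. There is $\delta_0>0$, depending only on the data and $m$, such that for all $t\ge1/c$,*
$$\mathbb E\|\mathbf Z(t)-\bar x_\alpha\mathbf 1_n\|\ge\delta_0\exp\Big(-\frac{2400\,t}{m\,\tau_{\max}}\Big).$$

Part (a) includes the Wilcoxon statistic. The condition in (b) holds almost surely for data with a joint density. For fixed $\alpha$, the exponent of GoTrim is thus of order $1/(n\tau_{\max})$ on every graph, and no decoder improves this order.

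## VI. Conclusion

Beyond the relaxation time, averaging and rounding make optimal use of GoRank's comparisons at the network level, up to a universal factor in time. Larger gains are confined to unusually central nodes. They are at most of order $q_k$, and windmills attain this order. A substantially faster method must give the nodes other information, for example by identifying tokens or exchanging estimates, or must change how tokens move. We leave open the sharp constants, and whether the factor $q_k$ disappears when nodes cannot identify their partners.

## VII. Technical Appendix

We collect two standard lemmas and then supply the remaining proofs. Let $\mathbf L_0$ be $\mathbf L$ with row and column $k$ removed, and let $\mathbf G=\mathbf L_0^{-1}$. Functions on $V\setminus\{k\}$ are extended by zero at $k$.

### A. Preliminary Results

**Lemma 5.** *Let $\mathbf h\in\mathbb R^n$ have mean $\bar h$.*

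*(a) $(h_i-h_j)^2\le\Omega_{ij}\mathcal E(\mathbf h)$ and $(h_k-\bar h)^2\le(\tau_k/n)\mathcal E(\mathbf h)$. Moreover, $\Omega$ is a metric.*

*(b) $\bar\tau\ge1/c$, $\tau_k\le n/c$ and $p_k\tau_k\ge n/4$.*

*(c) $0\le G_{xy}\le G_{yy}=\Omega_{yk}$, $\ \sum_{x,y}G_{xy}=n\tau_k$ and $\sum_y\Omega_{yk}=q_k\tau_k$.*

*Proof.* The inequalities in (a) are Cauchy–Schwarz for the forms $\mathbf L$ and $\mathbf L^+$. For the metric property, see [20, Ch. 2]. The first two claims of (b) follow from the spectral decomposition, and the third from (a) with $\mathbf h=\mathbf e_k$.

The entry $G_{xy}$ is the expected time that the walk from $x$ spends at $y$ before hitting $k$. This gives the inequalities in (c). The identities follow from $G_{xy}=(\mathbf e_x-\mathbf e_k)^\top\mathbf L^+(\mathbf e_y-\mathbf e_k)$ and $\mathbf L^+\mathbf 1_n=0$. ∎

For functions of ordered pairs of distinct nodes in $V\setminus\{k\}$, define the symmetric operator
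$$(\mathbf L_2F)(x,y)=\sum_{j\ne y}p_{xj}\big(F(x,y)-F(j,y)\big)+\sum_{j\ne x}p_{yj}\big(F(x,y)-F(x,j)\big).$$
On symmetric functions, $-\mathbf L_2$ generates the motion of two tokens killed at $k$. The next lemma is a form of Liggett's inequality [13, Ch. VIII].

**Lemma 6.** *Let $U$ be any function on $V\setminus\{k\}$, and let $\mathbf U_2$ be multiplication by $U_x+U_y$. Set $\mathbf h_t=e^{t(\operatorname{diag}U-\mathbf L_0)}\mathbf 1$. Then*
$$\big(e^{t(\mathbf U_2-\mathbf L_2)}\mathbf 1\big)(x,y)\le h_t(x)h_t(y).$$
*In particular, $\operatorname{diag}U\preceq\mathbf L_0$ implies $\mathbf U_2\preceq\mathbf L_2$.*

*Proof.* For $F_t(x,y)=h_t(x)h_t(y)$, direct computation gives
$$(\partial_t+\mathbf L_2-\mathbf U_2)F_t(x,y)=p_{xy}\big(h_t(x)-h_t(y)\big)^2\ge0 .$$
The matrices $e^{t(\mathbf U_2-\mathbf L_2)}$ have nonnegative entries, so Duhamel's formula proves the inequality. If $\operatorname{diag}U\preceq\mathbf L_0$, then $\mathbf h_t$ stays bounded. Hence so do these matrices, and $\mathbf U_2-\mathbf L_2$ has no positive eigenvalue. ∎

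### B. Proof of Lemma 1

Reweight the law of the trajectories by $\Lambda/\mathbb E\Lambda$. Under the new law the two views coincide. Call their common law $Q$.

The density $\zeta=dQ/dP_r$ is the conditional expectation of $\Lambda/\mathbb E\Lambda$ given the view under rank $r$. This view is $\mathcal F$-measurable for $A=A^-$. Jensen's inequality therefore gives
$$\mathbb E_Q\zeta=\mathbb E_{P_r}\zeta^2\le\mathbb E\Gamma^2/(\mathbb E\Gamma)^2 .$$
Using $A^+$, the same bound holds for $\zeta'=dQ/dP_{r+1}$. By Jensen and Cauchy–Schwarz,
$$\operatorname{Aff}(P_r,P_{r+1})\ge\mathbb E_Q\big[(\zeta\zeta')^{-1/2}\big]\ge\big(\mathbb E_Q\zeta\;\mathbb E_Q\zeta'\big)^{-1/2}.\qquad∎$$

### C. Proof of Lemma 2

Let $\lambda$ be the smallest eigenvalue of $\mathbf L_0$, with unit eigenvector $\mathbf v$. Lemma 5(c) gives $\lambda\le1/\tau_k$. The definition of $c$ gives $\lambda\ge c\,(1-(\mathbf 1^\top\mathbf v)^2/n)$. The probability $\pi$ that the pivot avoids $k$ thus satisfies
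$$\pi=\frac{\mathbf 1^\top e^{-t\mathbf L_0}\mathbf 1}{n-1}\ge e^{-\lambda t}\Big(1-\frac\lambda c\Big)\ge1-\frac{2t}{\tau_k}\ge\frac12 .$$
By Lemma 6 with $U=0$, two given tokens of $A$ both avoid $k$ with probability at most
$$\frac{1}{(n-1)(n-2)}\sum_{x\ne y}h_t(x)h_t(y)\le\pi^2 .$$
The fraction of tokens of $A$ that avoid $k$ therefore has variance at most $\pi(1-\pi)/w$. By exchangeability, $\Gamma$ is the conditional expectation of this fraction given $\mathcal F$. Hence
$$\frac{\operatorname{Var}\Gamma}{(\mathbb E\Gamma)^2}\le\frac{1-\pi}{w\pi}\le\frac{4t}{w\tau_k}.\qquad∎$$

### D. Proof of Lemma 3

Take $\mathbf h=\mathbf G\mathbf 1$, for which $\mathcal E(\mathbf h)=\sum_xh_x=n\tau_k$. Since $\sum_x\rho_x\le2q_k\tau_k$, Cauchy–Schwarz gives $\sum_xh_x^2/\rho_x\ge(n\tau_k)^2/(2q_k\tau_k)$. Thus $\mu\le2q_k/n$. The bound on $U$ follows from $\rho_x\ge q_k\tau_k/n$.

Now let $M=\phi_x$ be the maximum of $\boldsymbol\phi$, and take $\mathbf h=(\boldsymbol\phi-M/2)_+$. If $\phi_y>M/2$, then
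$$(\mathbf L\mathbf h)_y\le(\mathbf L\boldsymbol\phi)_y=U_y\phi_y\le2U_y\phi_y^2/M .$$
At all other nodes $(\mathbf L\mathbf h)_y\le0$. Since $0\le G_{xy}U_y\le\mu$,
$$\frac M2=h_x=\sum_{y\ne k}G_{xy}(\mathbf L\mathbf h)_y\le\frac{2\mu}{M}.$$
Hence $M^2\le4\mu\le8q_k/n$. ∎

### E. Proof of Lemma 4

Extend $\psi$ by zero to states in which a copy is at $k$. Then $\mathcal D=\langle\psi,\mathbf H\psi\rangle$ is the sum, over unordered transitions, of the rate times the squared increment of $\psi$. Call a state *diagonal* if $a=a'$. Write
$$\mathcal D=\mathcal D_0+\mathcal D_1+\mathcal D_2,$$
where $\mathcal D_i$ collects the transitions with exactly $i$ diagonal endpoints, killed states included.

*Step 1: eliminating the set $S$.* For $a\ne k$ and $y\ne a$, define
$$F(a,y)=\Big(\sum_{S\ni a,y}\psi(S,a,y)^2\Big)^{1/2},\qquad N(a,y)=\Big(\sum_{S\ni a,y}\psi(S,a,a)^2\Big)^{1/2},$$
and let $D_a=\sum_{S\ni a}\psi(S,a,a)^2$. With $F(k,\cdot)=0$, the function $F$ is symmetric. Each $S$ containing $a$ has $w-1$ other elements, so
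$$\sum_{y\ne a}N(a,y)^2=(w-1)D_a. \tag{5}$$
Put
$$\mathcal R(F)=\sum_{a\ne k}\ \sum_{\{y,z\}\in E:\ y,z\ne a}p_{yz}\big(F(a,y)-F(a,z)\big)^2,$$
and define $\mathcal R(N)$ in the same way. We claim that
$$2\mathcal R(F)\le\mathcal D_0, \tag{6}$$
$$\sum_{a\ne k}\sum_{j\ne a,k}p_{aj}\big(N(a,j)-F(a,j)\big)^2\le\mathcal D_1, \tag{7}$$
$$\mathcal R(N)+\sum_{a\ne k}p_{ak}N(a,k)^2\le\mathcal D_2. \tag{8}$$

Each follows from the reverse triangle inequality in $\ell_2$. For an edge $e=\{y,z\}$ not containing $a$, the map $\sigma_e$ is a bijection from $\{S\ni a,y\}$ to $\{S\ni a,z\}$.

For (6), pair $(S,a,y)$ with $(\sigma_eS,a,z)$. This is a transition of rate $p_e$ whether or not $e$ is inner, and it moves the second copy but not the first. The transitions that move the first copy contribute equally, which gives the factor $2$.

For (7), pair $(S,a,a)$ with $(S,a,j)$. The edge $\{a,j\}$ is inner, so this transition has rate $p_{aj}$.

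For (8), pair $(S,a,a)$ with $(\sigma_eS,a,a)$. Only sets with $z\notin S$ contribute, so no transition is counted twice. The term $p_{ak}N(a,k)^2$ is at most $p_{ak}D_a$, which is the contribution of killing both copies from $a$.

*Step 2: copies at different nodes.* The definition of $\mu$ gives $\operatorname{diag}U\preceq\mathbf L_0$. By Lemma 6 and (6), the non-diagonal part of $\langle\psi,\mathbf U\psi\rangle$ satisfies
$$\langle F,\mathbf U_2F\rangle\le\langle F,\mathbf L_2F\rangle=2\mathcal R(F)\le\mathcal D. \tag{9}$$

*Step 3: copies at the same node.* For each $a\ne k$, define two vectors on $V$ by
$$u^a_y=N(a,y)-F(a,y),\qquad v^a_y=F(a,y)\qquad(y\ne a),$$
$$u^a_a=0,\qquad v^a_a=\frac1{p_a}\sum_jp_{aj}F(a,j).$$
Treating the edges at $a$ separately and using (6)–(8),
$$\sum_a\mathcal E(\mathbf u^a)\le2\mathcal R(N)+2\mathcal R(F)+\mathcal D_1+\sum_ap_{ak}N(a,k)^2\le\mathcal D_0+\mathcal D_1+2\mathcal D_2 .$$

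The edges at $a$ contribute to $\mathcal E(\mathbf v^a)$ the weighted variance
$$\frac1{2p_a}\sum_{i\ne j}p_{ai}p_{aj}\big(F(a,i)-F(a,j)\big)^2 .$$
By the symmetry of $F$,
$$F(a,i)-F(a,j)=\big[F(i,a)-F(i,j)\big]+\big[F(j,i)-F(j,a)\big].$$
Since $p_{ai}\le p_a$, this contribution is at most
$$2\sum_{i\ne a}\sum_{j\ne i}p_{aj}\big(F(i,a)-F(i,j)\big)^2 .$$
When we sum over $a$, each term of $\mathcal R(F)$ occurs at most twice in the double sum. The edges not containing $a$ contribute a further $\mathcal R(F)$ in total. Thus $\sum_a\mathcal E(\mathbf v^a)\le5\mathcal R(F)\le\frac52\mathcal D_0$, and
$$\sum_a\big(\mathcal E(\mathbf u^a)+\mathcal E(\mathbf v^a)\big)\le4\mathcal D. \tag{10}$$

We have $N(a,y)=u^a_y+v^a_y$, with $u^a_a=0$ and $v^a_k=0$. Lemma 5(a) and Cauchy–Schwarz give
$$N(a,y)^2\le(\Omega_{ay}+\Omega_{yk})\big(\mathcal E(\mathbf u^a)+\mathcal E(\mathbf v^a)\big).$$
The triangle inequality and Lemma 5(c) give
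$$\sum_y(\Omega_{ay}+\Omega_{yk})\le n\Omega_{ak}+2q_k\tau_k\le2n\rho_a .$$
With (5) and (10), we obtain $\sum_aD_a/\rho_a\le8n\mathcal D/(w-1)\le16n\mathcal D/w$. By Lemma 3, the diagonal part of $\langle\psi,\mathbf U\psi\rangle$ satisfies
$$2\sum_aU_aD_a\le\frac{64q_k}{w}\,\mathcal D. \tag{11}$$

*Step 4: conclusion.* Let $\theta=64q_k/w$. Inequalities (9) and (11) give $\langle\psi,\mathbf U\psi\rangle\le(1+\theta)\mathcal D$. Therefore
$$\langle\psi,\mathbf U\psi\rangle-\mathcal D\le\frac{\theta}{1+\theta}\langle\psi,\mathbf U\psi\rangle\le\frac{4\theta}{\tau_k}\|\psi\|^2.\qquad∎$$

### F. Proof of Theorem 2

Condition on $r_k=r$. Put $u=(r-1)/n$, $\delta=x/n$ and $\eta_i(s)=\mathbb I_{\{X_k>Y_i(s)\}}$. In this proof, $\langle\cdot\rangle$ and the norms refer to the uniform probability on configurations with $r-1$ ones. The initial density is $\mathbb I_{\{\eta_k=0\}}/(1-u)$, which has norm $(1-u)^{-1/2}$.

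Fix a sign. For $e=\{k,j\}$, set
$$\chi_e(\eta)=\pm\Big(\frac{\eta_k+\eta_j}{2}-u\Big)-\delta,$$
and set $\chi_e=0$ on all other edges. Then $|\chi_e|\le2$, and $\chi_e$ is invariant under the swap along $e$. Let $\Sigma_t$ be the sum of $\chi_e$ over all activations up to time $t$. Summing over the activations of $k$ and telescoping,
$$\sum_s\eta_k(s-)=\sum_s\frac{\eta_k(s-)+\eta_k(s)}2+\frac{\eta_k(0)-\eta_k(t)}2 .$$
The event in the theorem therefore implies $\Sigma_t\ge-1/2$ for one of the two signs.

For $0<\theta\le1/10$, let $\mathbf A\psi=\sum_ep_e(e^{\theta\chi_e}\psi^e-\psi)$, where $\psi^e$ is $\psi$ composed with the swap along $e$. This operator is self-adjoint. Markov's inequality and the Feynman–Kac formula give
$$\mathbb P(\Sigma_t\ge-1/2\mid r_k=r)\le e^{\theta/2}(1-u)^{-1/2}e^{t\lambda_{\max}(\mathbf A)}. \tag{12}$$
For $\|\psi\|=1$,
$$\langle\psi\,\mathbf A\psi\rangle=\sum_ep_e\Big(\big\langle(e^{\theta\chi_e}-1)\psi^2\big\rangle-\tfrac12\big\langle e^{\theta\chi_e}(\psi-\psi^e)^2\big\rangle\Big).$$

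Let $y_i=\langle\eta_i\psi^2\rangle$. The vector $\mathbf y$ has mean $u$. For $e=\{i,j\}$,
$$|y_i-y_j|\le\tfrac12\big\langle|\psi^2-(\psi^e)^2|\big\rangle\le\|\psi-\psi^e\| .$$
Write $\nu=\tau_k/n$, so that $p_k\nu\ge1/4$. By Lemma 5(a) and Cauchy–Schwarz,
$$\sum_ep_e\langle\chi_e\psi^2\rangle\le p_k|y_k-u|+\tfrac12\sqrt{p_k\mathcal E(\mathbf y)}-\delta p_k\le2p_k\sqrt{\nu\mathcal E(\mathbf y)}-\delta p_k .$$
Using $e^{\theta\chi_e}\ge1/2$ and $e^{\theta\chi_e}-1\le\theta\chi_e+\theta^2\chi_e^2$, we get
$$\langle\psi\,\mathbf A\psi\rangle\le2\theta p_k\sqrt{\nu\mathcal E(\mathbf y)}-\tfrac14\mathcal E(\mathbf y)+4\theta^2p_k-\theta\delta p_k\le20\,\theta^2p_k^2\nu-\theta\delta p_k .$$
Take $\theta=\delta/(40p_k\nu)\le1/10$. Then $\lambda_{\max}(\mathbf A)\le-x^2/(80n\tau_k)$.

Finally, sum (12) over the two signs and average over $r$. The average of $(1-u)^{-1/2}$ is at most $2$, and $4e^{1/20}<5$. ∎

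### G. Proof of Theorem 4

*The index.* Edges at the hub have probability $\beta=\frac1n\big(\frac1\ell+\frac1{n-1}\big)$, and the other edges have probability $2/(n\ell)$. On each blade, $\mathbf L_0$ has eigenvalue $\beta$ on constants and $\beta+2/n$ on their orthogonal complement. By Lemma 5(c),
$$\tau_k=\frac{n-1}{n\beta},\qquad q_k\tau_k=\frac b\beta+\frac{b(\ell-1)}{\beta+2/n}.$$
Since $\ell\beta\le2/n$, we have $b\le q_k\le3b$. Also $\beta/\ell=b/(n\tau_k)$ and $p_k\le n/\tau_k$.

*The decoder.* Fix a blade, and let $M(s)$ be the number of its tokens that are smaller than $X_k$. The hub knows the net inflow $\Phi(s)=M(s)-M(0)$, because it compares $X_k$ with every token it sends or receives.

Condition on the times of the hub's contacts with this blade, and let $N$ be their number. Each partner is uniform in the blade and independent of the past. At a contact time $s$, the observable quantity
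$$\ell\,\mathbb I_{\{X_k>Y_k(s)\}}-\Phi(s-)$$
therefore has conditional mean $M(0)$ and conditional range of length $\ell$. By the Azuma–Hoeffding inequality, the rounded average of these quantities differs from $M(0)$ with probability at most $2e^{-N/(2\ell^2)}$. If $N=0$, any guess satisfies this bound.

The variable $N$ is Poisson with mean $\ell\beta t$, so the unconditional error probability is at most $2e^{-\beta t/(4\ell)}$. The decoder outputs one plus the sum of the $b$ rounded averages, clipped to $[n]$. A union bound gives the stated estimate.

*GoRank.* Condition on $r_k-1=h:=\lceil n/2\rceil$, an event of probability $1/n$. Put
$$v=\frac{h(h-1)}{n(n-1)},\qquad\delta=\frac1{v(n-h-1)} .$$
Since $n\ge8$, we have $v\ge3/14$ and $n-h-1\ge n/3$. Thus $\delta\le14/n$.

Define a law $\mathbb Q$ by multiplying by $1+\delta$ the rate of those activations of $k$ in which both tokens are smaller than $X_k$. The relative entropy of $\mathbb Q$ on $[0,t]$ satisfies
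$$\mathrm{KL}_t\le p_kt\big((1+\delta)\log(1+\delta)-\delta\big)\le\frac{p_kt\delta^2}{2}\le\frac{98\,t}{n\tau_k}.$$
The modified activations leave the configuration $\eta$ unchanged, so $\eta$ has its original law. By the ergodic theorem, $\mathbb Q$-almost surely,
$$\frac{R_k(t)-1}{n}\longrightarrow\frac{h/n+\delta v}{1+\delta v}=\frac{h+1}{n}.$$
Hence the event $\mathcal B_t=\{\tilde R_k(t)\ne r_k\}$ has $\mathbb Q(\mathcal B_t)\to1$. The entropy inequality
$$\log\mathbb P(\mathcal B_t\mid r_k=h+1)\ge-\frac{\mathrm{KL}_t+\log2}{\mathbb Q(\mathcal B_t)}$$
proves the lower limit.

For the final claim, use $\operatorname{MSE}_k(t)\ge\mathbb P(\mathcal B_t)$ and $\operatorname{MSE}_k^\star(t)\le n^2\,\mathbb P(\hat R_k(t)\ne r_k)$, together with $98q_k/1200<b/4$. ∎

### H. Proof of Theorem 5

*(a)* Call node $k$ *wrong* at time $s$ if $C_k(s)=0$ or $|R_k(s)-r_k|\ge1/2$. By Theorem 2, this has probability at most $5e^{-t/(640n\tau_{\max})}$ for each $s\ge t/2$.

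Let $\mathcal B$ be the event that some node is wrong at some time in $[t/2,t]$. Such a node is wrong at time $t$ or just before one of its activations in this interval. These activations have rate $p_k\le1$, so
$$\mathbb P(\mathcal B)\le5n(1+t)\,e^{-t/(640n\tau_{\max})}.$$

Each iteration increases $\|\mathbf Z\|$ by at most a constant depending on $f$, $g$ and the data. Thus $\mathbb E\|\mathbf Z(s)\|^2=\mathcal O((1+t)^2)$ for $s\le t$. By Cauchy–Schwarz, the event $\mathcal B$ contributes $\mathcal O\big((1+t)^{3/2}\big)\,e^{-t/(1280n\tau_{\max})}$ to the expected error.

Outside $\mathcal B$, all weights are correct throughout $[t/2,t]$. By (4), $\mathbf Z(t/2)$ then has mean $T_n$, and $\mathbf Z(t)$ is obtained from it by pure averaging. For a centered vector under pure averaging,
$$\frac d{ds}\mathbb E\|\mathbf z\|^2=-\tfrac12\,\mathbb E\,\mathcal E(\mathbf z)\le-\tfrac c2\,\mathbb E\|\mathbf z\|^2 .$$
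Apply this to the centered version of $\mathbf Z(t/2)$, which is independent of the later activations. The complement of $\mathcal B$ contributes $\mathcal O(1+t)\,e^{-ct/8}$. Since $c\ge1/\tau_{\max}$, the bound follows.

For Adaptive GoTrim, apply the result to both $\mathbf Z$ and $\mathbf M$. As in [1], conclude with
$$\Big|\frac{Z_k}{\max(1,M_k)}-\bar x_\alpha\Big|\le|Z_k-\bar x_\alpha|+|\bar x_\alpha|\,|M_k-1| .$$

*(b)* Choose $k$ with $\tau_k=\tau_{\max}$, so that $q_k\le2$. The weight $W_k(t)$ is a possibly randomized function of the view. It should be zero when $r_k=m$ and nonzero when $r_k=m+1$. By (1) and Theorem 1, it is incorrect with probability at least
$$\frac1{2n}\operatorname{Aff}(P_m,P_{m+1})^2\ge\frac1{2n}\exp\Big(-\frac{2400\,t}{m\tau_{\max}}\Big).$$
On that event, the nodes with nonzero weight hold a subset of the data different from the one that defines $\bar x_\alpha$. Let $\delta_1>0$ be the smallest gap between two subset sums. By (4), the mean of $\mathbf Z(t)$ then differs from $\bar x_\alpha$ by at least $\delta_1/n$. The claim follows with $\delta_0=\delta_1/(2n^2)$. ∎
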